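# The Limits of Two-Step Pairwise Learning: Exact Exponents for Arbitrary Base Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step kernel ridge regression predicts the label of a pair of unseen objects by chaining a learner for new instances and a learner for new tasks. We determine how far this principle extends to other learners. Suppose that both base learners have excess squared risk $O(n^{-\alpha})$ on $n\times n$ label matrices, with $0<\alpha<2$. The best zero-shot exponent that an efficient combination can guarantee is $2\alpha^2/(\alpha+2)$ for Gaussian labels and $2\alpha^2/(\alpha+4)$ for binary labels. It is attained with $O(n)$ calls to the base learners. Any larger exponent requires $\exp(n^{\Omega(1)})$ calls. Under the decisional bilinear Diffie–Hellman assumption, it is out of reach of every polynomial-time learner, two-step or not. For binary labels a polynomial loss remains even with unlimited computation. We find its exact exponent, which has a phase transition at $\alpha=\sqrt2$. For example, with binary labels a one-sided rate $n^{-1}$ guarantees the zero-shot rate $n^{-3/4}$ statistically and $n^{-2/5}$ efficiently, and neither exponent can be improved.

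## 1. Introduction to two-step prediction

Screening compounds against proteins, recording which insects visit which plants and collecting product ratings all produce a matrix of labels whose rows and columns have features. As in multi-task learning, we call the rows *instances* and the columns *tasks*. Imagine a laboratory with one good model for new proteins against screened compounds, and another for new compounds against screened proteins. It would like to obtain from these a model for a new protein against a new compound.

Two-step kernel ridge regression does this. It fills in the row of the new instance $d$ with one ridge regression and extends that row to the new task $t$ with another:
$$
f^{\rm TS}(d,t)=\mathbf k(d)^\top(\mathbf K+\lambda_d\mathbf I)^{-1}\,\mathbf Y\,(\mathbf G+\lambda_t\mathbf I)^{-1}\mathbf g(t).
$$
Here $\mathbf K,\mathbf G$ are the Gram matrices and $\mathbf k,\mathbf g$ are vectors of kernel evaluations. The method is due to Pahikkala et al. (2014) and, independently, Romera-Paredes and Torr (2015). Schrynemackers et al. (2015) used trees in the same scheme. Stock et al. (2016) studied its consistency and computational shortcuts, and closed by asking whether other models could usefully be combined in the two steps.

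For ridge regression the steps interact mildly. Their spectral shrinkage factors $\phi,\psi\in[0,1]$ multiply, and $1-\phi\psi\le(1-\phi)+(1-\psi)$. One may therefore hope that any two good base learners can be combined cheaply into an equally good zero-shot learner. We show that they cannot, and we compute the loss. Put $\omega=1$ for Gaussian labels and $\omega=2$ for binary labels, and define
$$
\eta=\frac{2\alpha^2}{\alpha+2\omega},\qquad
\gamma=\alpha\max\left\{\frac{2+\alpha}{2+2\alpha},\ \frac{1+\alpha}{2+\alpha}\right\}.\tag{1}
$$
If the base learners converge with exponent $\alpha$, then $\eta$ is the best zero-shot exponent that can be guaranteed efficiently. For binary labels, $\gamma$ is the best that can be guaranteed at all.

Section 2 defines the prediction settings and discusses earlier work. Section 3 describes the methods that attain (1). Section 4 proves that $\gamma$ is exact, and Section 5 does the same for $\eta$.

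## 2. The prediction settings and their learning rates

A *problem* consists of distributions $\mu$ on instances and $\nu$ on tasks, and a regression function $f(d,t)\in[0,1]$. We draw $d_0,d_1,\ldots\sim\mu$ and $t_0,t_1,\ldots\sim\nu$ independently. Given these, the labels $Y_{ij}$ are independent with means $f(d_i,t_j)$. They are either Gaussian with variance one, or binary with values in $\{0,1\}$.

A learner of size $n$ receives $d_0,\ldots,d_n$, $t_0,\ldots,t_n$ and the complete block $(Y_{ij})_{1\le i,j\le n}$. It returns a prediction $\hat f\in[0,1]$ for $(d_0,t_0)$. With the lettering of Stock et al. (2016), there are three settings involving a new object.

- **Setting B.** The task is known: the learner also receives the column $(Y_{i0})_{i=1}^n$.
- **Setting C.** The instance is known: the learner also receives the row $(Y_{0j})_{j=1}^n$.
- **Setting D.** The learner receives nothing more. This is zero-shot prediction.

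In each setting the risk is $\mathbb E(\hat f-f(d_0,t_0))^2$. *Base learners* are sequences $(\mathsf B_n)$ and $(\mathsf C_n)$ of learners for Settings B and C. They have *rate $\alpha$* if both risks are at most $An^{-\alpha}$ for all $n\ge1$. On a family of problems, the constant $A$ must be common to all members. We take base learners to be deterministic; a random seed can be drawn once for each pass below. Throughout, $0<\alpha<2$, and $\lesssim$ and $\asymp$ hide factors that depend only on $A$ and $\alpha$.

Park and Marcotte (2012) showed empirically that performance differs greatly between such settings. Existing theory for Setting D mostly concerns a particular model. Stock et al. (2016, 2018) treat Kronecker kernels and spectral filters, and Graham et al. (2021) obtain minimax rates for Hölder classes. Simchowitz et al. (2023) extrapolate bilinear models from three blocks of a matrix to the fourth. Predictors are also chained along rows and columns in a recent algorithm for learning DNFs with queries (arXiv:2612.45248).

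The closest general result we know is that of Coregliano and Malliaris (2024). They characterize distribution-free learnability from complete grids by a dimension of the one-variable slices of a class. Our hypothesis is only a bound on the two one-sided risks, for the problem at hand, and we ask which rate it implies at which computational cost.

Our hard examples borrow from cryptography. The idea that either a row key or a column key opens an entry goes back to Blom (1984). The pairing-based version is the key exchange of Sakai et al. (2000), recast as a left/right constrained pseudorandom function by Boneh and Waters (2013). Releasing a secret only to learners with large samples is a device of Decatur et al. (1999).

## 3. Pairwise learning using arbitrary base learners

The methods below use a label matrix of size at most $4n\times4n$ and an integer parameter $1\le q\le n$.

### 3.1 Two-step learning with an imputed row

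A *row pass* uses $n$ training instances, $n$ *reference* tasks and $q$ *imputation* tasks $t'_1,\ldots,t'_q$. For any training task $t$ outside the reference set, let $z(t)$ be the prediction of $\mathsf B_n$ for $(d_0,t)$, computed from the reference block and the column of $t$. Put
$$
\hat\theta_j=z(t'_j),\qquad \theta_j=f(d_0,t'_j).
$$
Let $P$ be the law of a row of $q$ independent labels with means $\theta$. We imitate it by a known law $Q$.

- For Gaussian labels, $Q=N(\hat\theta,\mathbf I)$.
- For binary labels, round $\hat\theta_j$ to $0$ if it is below $1/(4q)$, round it to $1$ if it is above $1-1/(4q)$, and otherwise keep it. Then $Q$ is the product of Bernoulli laws with these means.

For a label vector $u$, let $c_u(t)$ be the prediction of $\mathsf C_q$ for $(d_0,t)$. It is computed from the first $q$ instances and the imputation tasks, with $u$ as the row of $d_0$. The row pass draws $U\sim Q$ and proposes $c_U(t_0)$. A *column pass* is the same procedure with instances and tasks exchanged.

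### 3.2 The checked two-step method

Fix $\tau\ge1/n$ and take $n$ further training tasks. We *reject* the row pass if the average of $(c_U(t)-z(t))^2$ over these tasks exceeds $\tau$.

The checked method returns $c_U(t_0)$ if the row pass is accepted. Otherwise it returns the proposal of a column pass that uses disjoint training instances and disjoint training tasks.

### 3.3 The weighted two-step method

This method is for binary labels. It uses the same check with $\tau=1/n$, but after a rejection it averages over all possible rows.

For $l=1,\ldots,q$, let $Q_l$ be the Bernoulli product law whose means are the $\hat\theta_j$ clipped to $[l/(2q),\,1-l/(2q)]$. Let $\pi$ be the mixture of the $Q_l$ with weights proportional to $2^{-l}$. Take $n$ more training tasks $t''_1,\ldots,t''_n$ and set
$$
w_j(u)\propto\pi(u)\exp\Big(-\tfrac12\sum_{i<j}\big(c_u(t''_i)-z(t''_i)\big)^2\Big),\qquad
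\hat c_j=\sum_u w_j(u)c_u,\qquad \hat c=\frac1n\sum_{j=1}^n\hat c_j,
$$
where each $w_j$ sums to one. This is the progressive mixture rule (Catoni, 2004; Juditsky et al., 2008), trained on predictions in place of labels. The weighted method returns $c_U(t_0)$ on acceptance and $\hat c(t_0)$ on rejection.

**Table 1.** Zero-shot exponents for base learners of rate $\alpha$.

| Labels | Method | Calls | Exponent | At $\alpha=1$ | Optimal among |
|---|---|---|---|---|---|
| binary | weighted | $O(n2^q)$ | $\gamma$ | $3/4$ | all learners |
| binary | checked | $O(n)$ | $2\alpha^2/(\alpha+4)$ | $2/5$ | efficient methods |
| Gaussian | checked | $O(n)$ | $2\alpha^2/(\alpha+2)$ | $2/3$ | efficient methods |

## 4. Theoretical considerations

We first analyze a row pass for both label types. We then derive the rate of the weighted method and a matching lower bound.

### 4.1 Properties of a row pass

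Assume that the base learners have rate $\alpha$, and write $\beta=An^{-\alpha}$ and $\chi=Aq^{-\alpha}$, so that $\beta\le\chi$. Let $\mathcal G$ be generated by $d_0$, the $n$ instances, and the reference and imputation tasks with their observed labels. Given $\mathcal G$, the pairs $(t,z(t))$ for the other tasks are independent and identically distributed. For a fresh such pair and a function $c$, put
$$
\ell(c)=\mathbb E[(c(t)-f(d_0,t))^2\mid\mathcal G],\qquad
L(c)=\mathbb E[(c(t)-z(t))^2\mid\mathcal G],\qquad
\varepsilon=L(f(d_0,\cdot)).
$$
Then
$$
\ell\le2L+2\varepsilon,\qquad L\le2\ell+2\varepsilon,\qquad
\mathbb E\varepsilon\le\beta,\qquad \mathbb E\|\theta-\hat\theta\|^2\le q\beta.\tag{2}
$$
If $u\sim P$, the input of $\mathsf C_q$ has exactly the distribution of Setting C. With $\bar L=\int L(c_u)\,dP(u)$, it follows that
$$
\mathbb E\int\ell(c_u)\,dP(u)\le\chi,\qquad \mathbb E\bar L\le4\chi.\tag{3}
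$$

We know nothing about $\mathsf C_q$ on rows that are unlikely under $P$, so the imputed row must avoid them. Identify laws with their densities or mass functions, and let $\mathcal E$ be the event $Q(U)>8P(U)$. For every nonnegative function $\varphi$, which may depend on $\mathcal G$,
$$
\mathbb E[\varphi(U)\mathbf 1_{\mathcal E^c}\mid\mathcal G]\le8\int\varphi\,dP.\tag{4}
$$

**Lemma 1 (Imputation).** $\Pr(\mathcal E\mid\mathcal G)\le32\,q^{\omega-1}\|\theta-\hat\theta\|^2$.

*Proof.* Let $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. Where $Q>4P$, the integrand is at least $Q/4$. Hence any two laws satisfy
$$
Q\{Q>4P\}\le4H^2(P,Q).\tag{5}
$$
For Gaussian labels, $H^2=2(1-e^{-\|\theta-\hat\theta\|^2/8})\le\|\theta-\hat\theta\|^2/4$, which suffices.

For binary labels, put $\Delta=\sqrt q\,\|\theta-\hat\theta\|$. The claimed bound is $32\Delta^2$, so we may assume $\Delta\le1/4$. Under $P$, the probability that some rounded coordinate differs from its rounded value is at most
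$$
\|\theta-\hat\theta\|_1+\tfrac14\le\Delta+\tfrac14\le\tfrac12.
$$
Let $P^*,Q^*$ be the marginals on the unrounded coordinates. On the support of $Q$ we have $Q=Q^*$ and $P\ge P^*/2$. Thus $Q>8P$ implies $Q^*>4P^*$. Since $H^2$ is subadditive over products and bounded by the chi-squared divergence,
$$
H^2(P^*,Q^*)\le\sum_{j\text{ unrounded}}\frac{(\theta_j-\hat\theta_j)^2}{\hat\theta_j(1-\hat\theta_j)}\le8\Delta^2.
$$
Now apply (5) to $P^*$ and $Q^*$. ∎

Write $L_U=L(c_U)$, and let $r$ be the probability of rejection given $\mathcal G$ and $U$.

**Lemma 2 (Checking).** $r\le\min(1,L_U/\tau)$ and $(1-r)L_U\le\min(L_U,4\tau)$.

*Proof.* The check averages $n$ independent variables in $[0,1]$ with mean $L_U$. Markov's inequality gives the first claim. The second is clear if $L_U\le2\tau$. Otherwise Chebyshev's inequality gives $1-r\le4/(nL_U)$, and $4/n\le4\tau$. ∎

**Lemma 3 (Weighting).** For binary labels and $\Delta=\sqrt q\,\|\theta-\hat\theta\|$,
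$$
\mathbb E[L(\hat c)\mid\mathcal G]\le\bar L+(6+22\Delta)/n.
$$

*Proof.* Let $S(u)=\sum_j(c_u(t''_j)-z(t''_j))^2$. The function $y\mapsto e^{-y^2/2}$ is concave on $[-1,1]$. Apply Jensen's inequality for each $j$, telescope the normalizing constants of the $w_j$, and use the Gibbs variational inequality. This gives
$$
\sum_j\big(\hat c_j(t''_j)-z(t''_j)\big)^2\le-2\log\sum_u\pi(u)e^{-S(u)/2}\le\sum_uP(u)S(u)+2\,\mathrm{KL}(P\|\pi).
$$
Given $\mathcal G$, the function $\hat c_j$ is independent of the $j$th pair. Taking expectations and using the convexity of $L$, we get
$$
\mathbb E[L(\hat c)\mid\mathcal G]\le\bar L+2\,\mathrm{KL}(P\|\pi)/n.
$$

A mean of $Q_l$ differs from $\hat\theta_j$ by at most $l/(2q)$, and the corresponding Bernoulli variance is at least $l/(4q)$. Bounding each coordinate by its chi-squared divergence yields
$$
\mathrm{KL}(P\|Q_l)\le\frac{8q}{l}\sum_j\Big((\theta_j-\hat\theta_j)^2+\frac{l^2}{4q^2}\Big)=\frac{8\Delta^2}{l}+2l.
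$$
Choose $l=\max(1,\lceil\Delta\rceil)$, which is at most $q$. As $\pi\ge2^{-l}Q_l$, we obtain $\mathrm{KL}(P\|\pi)\le8\Delta+3l\le3+11\Delta$. ∎

### 4.2 The rate of the weighted method

**Theorem 4 (Setting D, upper bound).** For binary labels and base learners of rate $\alpha$, the weighted method has risk
$$
\lesssim\ \chi+\frac1n\min\big(q\sqrt\beta,\ q^2\beta\big).\tag{6}
$$
With $q=\lceil n^{\gamma/\alpha}\rceil$, this is $\lesssim n^{-\gamma}$.

*Proof.* Given $\mathcal G$, the function $\hat c$ is independent of $U$ and of the check. Condition on $\mathcal G$ and $U$. By Lemmas 2 and 3 with $\tau=1/n$, the expected value of $L$ at the selected function is at most
$$
(1-r)L_U+r\Big(\bar L+\frac{6+22\Delta}{n}\Big)\le\bar L+(10+22\Delta)\min(L_U,1/n).
$$
If $\Delta\ge1$, the right-hand side is at most $\bar L+32\Delta/n$. If $\Delta<1$, the factor $10+22\Delta$ is at most $32$, and (4) and Lemma 1 give
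$$
\mathbb E[\min(L_U,1/n)\mid\mathcal G]\le8\bar L+32\Delta^2/n.
$$
In both cases the expectation given $\mathcal G$ is at most $257\bar L+1024\min(\Delta,\Delta^2)/n$. By (2), $\mathbb E\Delta^2\le q^2\beta$ and hence $\mathbb E\Delta\le q\sqrt\beta$. The selected function is independent of $t_0$, so (2) and (3) give (6).

For the stated $q$, which is at most $n$, we have $\chi\lesssim n^{-\gamma}$. The second term of (6) is
$$
\lesssim\min\big(n^{\gamma/\alpha-\alpha/2-1},\ n^{2\gamma/\alpha-\alpha-1}\big).
$$
The first exponent equals $-\gamma$ on the first branch of (1), and the second equals $-\gamma$ on the second branch. ∎

The two fractions in the definition of $\gamma$ have product $1/2$. Therefore $\alpha/\sqrt2\le\gamma<\alpha$, with equality on the left exactly at $\alpha=\sqrt2$. The first branch applies for $\alpha\le\sqrt2$, where $\gamma\le1$. The second applies for $\alpha\ge\sqrt2$, where $1\le\gamma<3/2$.

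### 4.3 A matching lower bound for all learners

The example is a sparse interaction network. Each strong interaction leaves a faint trace along its row and along its column. Either trace reveals the interaction, while failing to predict the trace itself costs little.

**Theorem 5 (Setting D, lower bound).** There is a family of problems with binary labels whose minimax risk is $\asymp n^{-\alpha}$ in Settings B and C, and $\asymp n^{-\gamma}$ in Setting D.

*Proof.* For each integer $N\ge1$, put
$$
k=\lfloor N^{\max(1-\gamma,0)}\rfloor,\qquad J=\lfloor N^{\min(\gamma,2-\gamma)}\rfloor,\qquad M=N^{\gamma/\alpha},\qquad p=k/M.
$$
Let $\rho=Jk/(4N)$ and $w=Jk^2/(4N)^2$. Substituting either branch of (1) gives
$$
M\le N,\qquad p\le1,\qquad\rho\le\tfrac14,\qquad w\asymp N^{-\gamma}=M^{-\alpha},\qquad\rho p^2\asymp N^{-\alpha}.\tag{7}
$$

Instances and tasks have the same distribution. There are $Jk$ *active* objects $(l,i)\in[J]\times[k]$, each of mass $1/(4N)$. The remaining mass is shared equally by $k$ *probes* $i\in[k]$. Every feature also records $N$. For bits $h_{lij}$, define $f$ as follows.

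| | active task $(l',j)$ | probe task $j$ |
|---|---|---|
| active instance $(l,i)$ | $\mathbf 1\{l=l'\}\,h_{lij}$ | $p\,h_{lij}$ |
| probe instance $i$ | $p\,h_{l'ij}$ | $0$ |

The family contains all $N$ and all choices of bits.

*Upper bound in Settings B and C.* Estimate a bit by $1$ if a positive label is observed on a dyad carrying that bit, and by $0$ otherwise. Insert the estimates in the table. Zero bits are never misjudged, so suppose that the test dyad carries a bit $h_{lij}=1$, and consider Setting B.

If $t_0=(l,j)$, each training instance is probe $i$ and has a positive label with $t_0$ with probability at least $p/(2k)=1/(2M)$. The bit is thus missed with probability at most $e^{-n/(2M)}$.

The only other case is that $d_0=(l,i)$ and $t_0$ is probe $j$. Except with probability at most $e^{-n/(4N)}$, some training instance equals $d_0$. Its row then reveals the bit, except with probability at most $e^{-n/(2M)}$. Altogether the risk is at most
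$$
(w+2\rho p^2)e^{-n/(2M)}+\rho p^2e^{-n/(4N)}.\tag{8}
$$
By (7) and the inequality $e^{-y}\le y^{-\alpha}$, this is $\lesssim n^{-\alpha}$ uniformly in $N$. Setting C is symmetric. Theorem 4 now gives the upper bound in Setting D.

*Lower bounds.* Take $N=n$ and independent uniform bits. For fixed $(l,i,j)$, with probability at least $1/2$ no training instance equals $(l,i)$ and no training task equals $(l,j)$. On that event the training block is independent of $h_{lij}$.

Test dyads of the form $((l,i),(l,j))$ have total mass $w$. Every Setting D learner therefore has average risk at least $w/8\asymp n^{-\gamma}$.

If instead $d_0=(l,i)$ and $t_0$ is probe $j$, then on the same event the column of $t_0$ does not involve $h_{lij}$ either. The average risk in Setting B is therefore at least $\rho(1-\rho)p^2/8\asymp n^{-\alpha}$. The same holds in Setting C. ∎

For $\alpha\le1$, the base learners in this example can be taken linear in the labels, up to the final clipping to $[0,1]$. In the revealing row or column, sum the labels at the relevant probe and divide by $np(1-\rho)/k$. This estimates the bit without bias and with variance at most $2M/n$. Predict zero if $n<M$ or if the required row is absent. Then (8) holds with $2\min(1,M/n)$ in place of $e^{-n/(2M)}$, and it is still $\lesssim n^{-\alpha}$.

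## 5. Efficient algorithms and their limits

The weighted method evaluates the second learner on $2^q$ rows, whereas much of the appeal of two-step learning is its low cost. We now determine what can be guaranteed cheaply. This section covers both label types.

### 5.1 The rate of the checked method

Put $\xi=32q^\omega\beta$. By Lemma 1 and (2), $\Pr(\mathcal E)\le\xi$. By (3) and (4), a single row pass has risk at most $8\chi+\xi$, which gives the exponent $\alpha^2/(\alpha+\omega)$. Using both orders of the two steps essentially replaces $\xi$ by $\xi^2$.

**Theorem 6 (Efficient upper bound).** For base learners of rate $\alpha$, the checked method makes $O(n)$ calls and has risk at most
$$
74\chi+8\tau\xi+\xi^2+32\xi\chi/\tau.\tag{9}
$$
With $q=\lceil n^{\eta/\alpha}\rceil$ and $\tau=n^{-\eta/2}$, this is $\lesssim n^{-\eta}$.

*Proof.* The two passes and the check use at most $2n+2q+2$ calls. By (3) and (4), $\mathbb E[L_U\mathbf 1_{\mathcal E^c}]\le32\chi$. Splitting according to $\mathcal E$ in Lemma 2 gives
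$$
\mathbb E[(1-r)L_U]\le32\chi+4\tau\xi,\qquad \Pr(\text{reject})\le\xi+32\chi/\tau.
$$
By (2), accepted row passes contribute at most $2\beta+64\chi+8\tau\xi$ to the risk.

Let $\mathcal E'$ be the analogue of $\mathcal E$ for the column pass. It has probability at most $\xi$. Outside $\mathcal E'$, the column pass contributes at most $8\chi$, again by (3) and (4).

Rejection is determined by $d_0$ and by the data and randomness of the row pass and its check. The event $\mathcal E'$ is determined by $t_0$ and by the data and randomness of the column pass. These two collections are independent. Their joint occurrence thus contributes at most $\xi(\xi+32\chi/\tau)$. Adding the three contributions proves (9).

The stated parameters satisfy $q\le n$ and $\tau\ge1/n$. Since $\omega\eta/\alpha-\alpha=-\eta/2$, they give $\chi\lesssim n^{-\eta}$ and $\xi\lesssim n^{-\eta/2}$. ∎

The proof of (9) did not use $\alpha<2$. For Gaussian labels and $\alpha\ge2$, the choice $q=n$, $\tau=1/n$ preserves the rate $n^{-\alpha}$. The results below show that no efficient method can guarantee this when $\alpha<2$.

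### 5.2 Problems with row and column keys

Both computational lower bounds use one construction. Given $\delta>0$, fix a rational $0<\zeta\le\min\{\delta/7,(2-\alpha)/4\}$. For large $N$, redefine
$$
k=\lceil N^\zeta\rceil,\qquad M=N^{\eta/\alpha},\qquad\rho=M^{-\alpha/2}k^{-3},\qquad p=M^{-\omega/2},\qquad p'=(32N)^{-\omega}.
$$
Then $M\le N$, $\rho\le1/2$, and
$$
\rho^2=N^{-\eta}k^{-6}\ge32N^{-\eta-\delta},\qquad p'^2\le\rho p^2=N^{-\alpha}k^{-3}.\tag{10}
$$

An object is active with probability $\rho$, and it then has a random *identity* among its features. Otherwise it is a probe with a uniform index in $[k]$. A *keyed problem* is specified by bits $h(x,y)$ and by $k$-bit strings: row keys $\mathrm{key}(x)$, column keys $\mathrm{key}'(y)$ and a master key $s$. Its regression function is as follows.

| | active task $y$ | probe task $j$ |
|---|---|---|
| active instance $x$ | $h(x,y)$ | $p\,\mathrm{key}(x)_j$ |
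| probe instance $i$ | $p\,\mathrm{key}'(y)_i$ | $p's_i$ |

The master key is nearly invisible in the probe–probe labels of an $N\times N$ block. Setting their means to zero changes the law of the block in total variation by at most $Np'/2$ for Gaussian labels and $N^2p'$ for binary labels. In either case,
$$
\text{the total variation distance is at most }1/64.\tag{11}
$$

To *decode* a bit from $m$ labels whose common mean is $0$ or $v$, compare their average with $v/2$ in the Gaussian case, and look for a positive label in the binary case. Return $0$ if $m=0$. The error probability is at most $\exp(-mv^{2/\omega}/8)$.

A *decoding learner* for Setting B decodes one string. If $t_0$ is active, it decodes the key of $t_0$ from the supplied column. If $t_0$ is a probe, it decodes $s$ from the probe–probe labels of the training block. We require two properties:

- It returns $f(d_0,t_0)$ whenever the decoded string is correct.
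- Its output always lies in the range of the relevant cell of the table, that is, in $[0,1]$, $[0,p]$ or $[0,p']$.

Decoding learners for Setting C are defined likewise, using the key of $d_0$ when $d_0$ is active and $s$ otherwise.

**Lemma 7 (Settings B and C).** Decoding learners have rate $\alpha$ on keyed problems, with an absolute constant $A$.

*Proof.* We treat Setting B; Setting C is the same. The number $m$ of training instances equal to a given probe is binomial, with success probability at least $1/(2k)$. Hence
$$
\mathbb Ee^{-\lambda m}\le e^{-n\lambda/(4k)}\qquad(0\le\lambda\le1).
$$
Taking $\lambda=1/(8M)$ shows that a column key is decoded wrongly with probability at most
$$
ke^{-n/(32kM)}=O\big(k^3(M/n)^\alpha\big).
$$

The master key is decoded wrongly with probability $O(k^3(N/n)^\alpha)$. This is trivial for $n<N$. For $n\ge N$, Hoeffding's inequality shows that at least $N/4$ training tasks are probes, except with probability $e^{-n/8}$. Each probe instance then supplies at least $N/4$ labels for its bit. Taking $\lambda=2^{-15}/N$ bounds the failure probability by $e^{-n/8}+k\exp(-2^{-17}n/(kN))$, which proves the claim.

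Up to an absolute factor, the risk is therefore at most
$$
(\rho^2+\rho p^2)\,k^3(M/n)^\alpha+(\rho p^2+p'^2)\,k^3(N/n)^\alpha.
$$
By (10) and $M\le N$, this is at most $4n^{-\alpha}$. ∎

### 5.3 A lower bound for every way of combining base learners

A *black-box method* receives Setting D data and may evaluate the base learners, at any sizes and on adaptively chosen inputs. It may be randomized, may know $\mu$ and $\nu$, and may use unlimited computation. It has no other access to $f$ or to the base learners. This covers both orders of the two steps, repeated imputation, ensembles and cross-validation.

**Theorem 8 (Black-box lower bound).** Let $\delta>0$ and let $N$ be large. For every black-box method that makes at most $2^{N^\zeta}/64$ calls, there are a problem and base learners of rate $\alpha$, with an absolute constant $A$, on which its risk at size $N$ is at least $N^{-\eta-\delta}$.

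*Proof.* Let identities be uniform in $\{0,1\}^k$. Choose all bits $h(x,y)$, all row and column keys, and $s$ independently and uniformly. For each such choice, let the base learners compare their decoded string with the true key. They return the true value of $f$ at the requested dyad if the strings agree, and zero otherwise. By Lemma 7 they have rate $\alpha$.

Condition on the event that the test objects are active, with identities $x_0$ and $y_0$, and that $x_0$ is not the identity of a training instance nor $y_0$ that of a training task. This event has probability at least $\rho^2(1-2N2^{-k})\ge\rho^2/2$.

Modify the experiment in two ways. First, give all probe–probe training labels mean zero. Second, answer zero to every call whose comparison would be with $\mathrm{key}(x_0)$, $\mathrm{key}'(y_0)$ or $s$.

The remaining calls to $\mathsf B$ concern active tasks $y\ne y_0$, and their answers involve only $h(\cdot,y)$ and $\mathrm{key}'(y)$. The remaining calls to $\mathsf C$ involve only $h(x,\cdot)$ and $\mathrm{key}(x)$ for $x\ne x_0$. The whole modified run is therefore independent of
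$$
h(x_0,y_0),\qquad\mathrm{key}(x_0),\qquad\mathrm{key}'(y_0),\qquad s.
$$
In particular, its expected squared error is at least $1/4$.

By (11), the first modification changes this expectation by at most $1/64$. The second has no effect until a call decodes the protected key with which it would be compared. By independence, each call in the modified run does so with probability at most $2^{-k}$. The second modification thus also changes the expectation by at most $1/64$.

The original conditional error is consequently at least $1/8$, and the risk averaged over the construction is at least $\rho^2/16$. Some fixed choice of bits and keys attains this bound, and (10) completes the proof. ∎

### 5.4 A lower bound for every polynomial-time learner

Theorem 8 is unconditional, but its base learners contain information hidden from the method. We now replace them by public polynomial-time algorithms and allow any efficient zero-shot learner.

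We use the standard *decisional bilinear Diffie–Hellman (DBDH) assumption* (see Boneh and Waters, 2013). It asserts that some polynomial-time generator, on input $1^\kappa$, produces groups $\mathbb G=\langle g\rangle$ and $\mathbb G_T$ of the same prime order with the following properties. Elements have unique encodings, group operations are efficient, and there is an efficient nondegenerate bilinear map $\hat e:\mathbb G\times\mathbb G\to\mathbb G_T$. Moreover, for uniform exponents $a,b,s$, no probabilistic polynomial-time algorithm given $(g,g^a,g^b,g^s,Z)$ distinguishes $Z=\hat e(g,g)^{abs}$ from an independent uniform $Z\in\mathbb G_T$ with non-negligible advantage.

Real labels and sampling probabilities are handled to polynomially many bits. This changes only the constants in Lemma 7 and adds a negligible error to the simulation below.

**Theorem 9 (Polynomial-time lower bound).** Assume DBDH, let $\alpha$ be rational and let $\delta>0$. There is a family of problems with polynomial-time base learners of rate $\alpha$ on which every polynomial-time Setting D learner has worst-case risk at least $N^{-\eta-\delta}$ for infinitely many sizes $N$.

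*Proof.* Take $N$ to be a fixed integer power of $\kappa$, large enough that group elements and exponents fit in $k$ bits. Every feature includes $1^\kappa$ and the group description. An active instance has a uniform identity $(x,v)\in\mathbb G\times\{0,1\}^k$, and an active task has a uniform identity $y\in\mathbb G$. The master key is an exponent $s$. Set
$$
\mathrm{key}(x,v)=x^s,\qquad\mathrm{key}'(y)=y^s,\qquad h((x,v),y)=\big\langle v,\hat e(x,y)^s\big\rangle,
$$
where the inner product of bit strings is taken modulo two. The family contains all large $\kappa$, all generated groups and all $s$.

Since $\hat e(x,y)^s=\hat e(x^s,y)=\hat e(x,y^s)$, a row key allows its row of $f$ to be computed in polynomial time. A column key does the same for its column, and $s$ does so for all of $f$. This gives polynomial-time decoding learners, which return zero when a decoded string is invalid. They have rate $\alpha$ by Lemma 7.

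Suppose that, for infinitely many $\kappa$, a polynomial-time learner has risk at most $\rho^2/32$ at size $N$ on every problem with that $\kappa$. Its expected squared error, given that both test objects are active, is then at most $1/32$.

Given a challenge $(g,g^a,g^b,g^s,Z)$, we simulate its input. Sample the training objects, generating the active group elements as $g^{a_i}$ and $g^{b_j}$ with known exponents. Their keys are $(g^s)^{a_i}$ and $(g^s)^{b_j}$. All training labels can therefore be sampled correctly, except the probe–probe labels, which we sample with mean zero. Request a prediction $\hat f$ for the active instance $(g^a,v)$, with $v$ uniform, and the active task $g^b$. Output $1$ with probability $(\hat f-\langle v,Z\rangle)^2$.

If $Z=\hat e(g,g)^{abs}$, then $\langle v,Z\rangle$ is the true regression value. By (11), we output $1$ with probability at most $1/32+1/64=3/64$.

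If $Z$ is uniform, it is independent of $(\hat f,v)$. For an independent copy $Z'$,
$$
\mathbb E_v\big(\mathbb E_Z(-1)^{\langle v,Z\rangle}\big)^2=\Pr(Z=Z')=1/|\mathbb G_T|.
$$
We therefore output $1$ with probability at least
$$
\mathbb E_v\operatorname{Var}(\langle v,Z\rangle\mid v)=\tfrac14\big(1-1/|\mathbb G_T|\big)\ge\tfrac18.
$$
This constant advantage contradicts DBDH. Hence the worst-case risk exceeds $\rho^2/32$ for all large $\kappa$, and (10) completes the proof. ∎

For binary labels, $\eta<2\alpha/3<\alpha/\sqrt2\le\gamma$. Theorem 4 applies to the family just constructed. Taking $\delta<\gamma-\eta$, we obtain under DBDH a polynomial gap between its statistical and polynomial-time zero-shot risks.

## 6. Conclusions and perspectives

The two-step principle of Stock et al. (2016) can be made to work for arbitrary base learners, but in general it does not preserve their rate. Trying both orders, with a check on the imputed row, attains the exponent $\eta$ with linearly many calls. No black-box method with polynomially many calls guarantees a larger exponent, and under DBDH neither does any polynomial-time learner. For binary labels, unlimited computation raises the exponent to exactly $\gamma$, which is still below $\alpha$. Good performance in Settings B and C is therefore no substitute for validation in Setting D.

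These are worst-case statements, and particular models may lose much less. The statistical bounds match up to constants, while the computational bounds match up to an arbitrarily small power of $n$. It remains open whether the computational gap occurs in a model class used in practice, and whether Theorem 9 holds under an assumption weaker than DBDH.
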